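# Noncomputable Limits of the Proximal Perturbation Strategy for Affine Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QPCOMP algorithm of Billups and Ferris rests on a sequence of proximally perturbed problems, whose solutions accumulate at solutions of any mixed complementarity problem that is continuous and pseudo-monotone at one solution. We ask which solution this sequence finds, and how quickly, when the problem is affine, the perturbation parameter is fixed, and the subproblems are strongly monotone and solved exactly. The sequence always has finite length. It converges linearly in two variables, but can converge arbitrarily slowly in three. For rational data and rational starting points, we determine the possible components of the limit: they are exactly the weakly computable real numbers. A single problem realizes every such number in $[0,1]$, and for this problem no algorithm can determine the limit from the starting point, even to within $1/3$.

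## 1 Introduction

This paper studies the limit of the perturbation strategy that Billups and Ferris [5] introduced for the mixed complementarity problem (MCP).

Given a box $\mathbb B=\prod_{i=1}^n[l_i,u_i]$, with $-\infty\le l_i<u_i\le\infty$, and a function $f:\mathbb B\to\mathbb R^n$, the problem MCP$(f,\mathbb B)$ asks for $x\in\mathbb B$ such that $f(x)^\top(y-x)\ge0$ for all $y\in\mathbb B$. The strategy fixes $\lambda>0$, sets
$$f^{\lambda,\bar x}(x):=f(x)+\lambda(x-\bar x),$$
and takes $x^{k+1}$ to be a solution of MCP$(f^{\lambda,x^k},\mathbb B)$. We call $\{x^k\}\subset\mathbb B$ a *proximal sequence*. Suppose that $f$ is continuous and that some solution $x^*$ satisfies
$$f(y)^\top(y-x^*)\ge0\qquad\forall y\in\mathbb B. \tag{1}$$
This is pseudo-monotonicity at a solution, now often called the Minty condition. By [5, Theorem 2.3], the sequence is then bounded and its accumulation points are solutions. That theorem does not say which solution is approached, or when.

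For affine $f$ one might expect a simple answer. If *every* solution satisfies (1), Robinson's error bound [16] gives linear convergence; see [13] for monotone problems and [8] for a nonmonotone theory. With rational data the limit can then be computed to any accuracy. If only one solution satisfies (1), the iterates for a nonlinear problem need not converge [7], although approximate solutions can still be found in polynomial time under standard boundedness and Lipschitz assumptions [2].

We show that affine problems with one such solution behave quite differently from monotone ones. Section 2 proves that their proximal sequences have finite length. The closest results we know concern products of relaxed projections onto subspaces [10] and polyhedral cones [3], where every positive power of the step lengths is summable. Section 3 shows that no such improvement holds here. With strongly monotone subproblems, convergence is linear for $n\le2$, but a $3\times3$ integer example admits no rate at all.

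The main result, Theorem 4.1, shows that finite length is the only restriction on the limit. Call a real number *weakly computable* if it is the limit of a computable sequence of rationals $\alpha_i$ with $\sum|\alpha_{i+1}-\alpha_i|<\infty$ [1]. This class contains noncomputable numbers [18], but not every limit of a computable sequence [1]. We prove that it is exactly the class of components of proximal limits of rational problems, from rational starting points, with strongly monotone subproblems.

Noncomputable limits are known for iterations of computable nonexpansive maps [15], where the map itself encodes an infinite enumeration. Here the problem is a finite array of rational numbers. The nearest result for complementarity algorithms is the PSPACE-completeness of finding the equilibria selected by the Lemke–Howson method [9]. Simulating a machine by a piecewise affine map is a standard technique [12, 17], and we borrow the idea of running it at a decaying amplitude from [6]. What is new is a simulation by strongly monotone subproblems, at an amplitude the machine controls, inside a problem that satisfies (1).

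We use the following notation. Iteration numbers are superscripts on vectors and subscripts on scalars. The norm is Euclidean, $\mathbf 1$ is a vector of ones, and $x_+$ is the componentwise positive part. A matrix $A$, not necessarily symmetric, is *positive definite* if $x^\top Ax>0$ for all $x\ne0$. A problem is *rational* if its coefficients and finite bounds are rational.

## 2 The Basic Estimate

The following is Assumption 2.2 of [5], specialized to affine functions.

**Assumption 2.1** *The function is $f(x)=Mx+q$, and MCP$(f,\mathbb B)$ has a solution $x^*$ satisfying (1).*

When $\lambda I+M$ is positive definite, the subproblems are strongly monotone and $x^0$ determines the proximal sequence. This is not needed in the present section.

**Theorem 2.2** *Under Assumption 2.1, for each $\lambda>0$ there is a constant $C$ such that every proximal sequence satisfies*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C\|x^0-x^*\|.$$
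*In particular, the sequence converges to a solution.*

The proof is an induction on dimension. Passing to a lower dimension introduces errors, so we prove a statement that allows them.

**Lemma 2.3** *Let $E$ be a Euclidean space. Let $R\subset E\times E$ be a finite union of polyhedral cones, one of which is the diagonal, such that*
$$\|x'\|^2+\|x-x'\|^2\le\|x\|^2\qquad\forall(x,x')\in R. \tag{2}$$
*Then there is a constant $C$ such that all points $x^0,\dots,x^N\in E$ satisfy*
$$\sum_{k<N}\|x^{k+1}-x^k\|\le C\Big(\|x^0\|+\sum_{k<N}e_k\Big),\qquad e_k:=\operatorname{dist}\big((x^k,x^{k+1}),R\big).$$

**Proof** The case $\dim E=0$ is trivial. Assume the lemma in dimension $\dim E-1$.

*Step 1: a local estimate.* Fix a unit vector $z$. Let $R_z$ be the union of the tangent cones at $(z,z)$ of those pieces of $R$ that contain $(z,z)$. Then $R-(z,z)$ and $R_z$ agree on a closed ball of some radius $r_0>0$ about the origin. For $(y,y')\in R_z$ and small $t>0$, applying (2) to $(z+ty,z+ty')$ gives
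$$2z^\top(y-y')+t\big(\|y\|^2-\|y'\|^2-\|y-y'\|^2\big)\ge0.$$
Thus $a(y,y'):=z^\top(y-y')$ is nonnegative on $R_z$, and (2) holds on $R_z^0:=R_z\cap\{a=0\}$.

Let $P$ be the orthogonal projection onto $z^\perp$. The two members of a pair in $R_z^0$ have the same component along $z$. Hence $\bar R:=\{(Py,Py'):(y,y')\in R_z^0\}$ satisfies the hypotheses of the lemma in $z^\perp$. Hoffman's error bound [11], applied to each piece, gives a constant $h$ with $\operatorname{dist}(p,R_z^0)\le h\,a(p)$ for all $p\in R_z$.

Put $p^k:=(x^k-z,x^{k+1}-z)$ and $\tilde e_k:=\operatorname{dist}(p^k,R_z)$. Comparing $p^k$ with a nearest point of $R_z$, we find
$$a(p^k)\ge-\sqrt2\,\tilde e_k,\qquad \operatorname{dist}\big((Px^k,Px^{k+1}),\bar R\big)\le\tilde e_k+h\big(|a(p^k)|+\sqrt2\,\tilde e_k\big).$$
The first inequality gives
$$\sum_{k<N}\big(|a(p^k)|+\tilde e_k\big)\le z^\top(x^0-x^N)+4\sum_{k<N}\tilde e_k .$$
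Apply the induction hypothesis to $\{Px^k\}$, and note that $\|x^{k+1}-x^k\|\le|a(p^k)|+\|Px^{k+1}-Px^k\|$. We obtain a constant $C_z\ge1$ such that every finite sequence satisfies
$$\sum_{k<N}\|x^{k+1}-x^k\|\le C_z\Big(\|x^0-z\|+z^\top(x^0-x^N)+4\sum_{k<N}\tilde e_k\Big). \tag{3}$$
If $\|p^k\|\le r_0/2$, a nearest point of $R-(z,z)$ to $p^k$ has norm at most $r_0$, and so $\tilde e_k\le e_k$.

*Step 2: sequences whose norm hardly drops.* By (2), $\|x^{k+1}\|\le\|x^k\|+\sqrt2e_k$. Therefore
$$D(i,j):=\|x^i\|-\|x^j\|+3\sum_{i\le k<j}e_k\ \ge\sum_{i\le k<j}e_k ,$$
and $D$ is additive over consecutive intervals. We claim that for some $\delta>0$,
$$D(i,j)\le\delta\|x^i\|\quad\Longrightarrow\quad\sum_{i\le k<j}\|x^{k+1}-x^k\|\le\|x^i\|. \tag{4}$$
If $x^i=0$, the hypothesis makes all these points zero. Otherwise, by homogeneity, we may take $i=0$, $j=N$ and $\|x^0\|=1$. The hypothesis then gives $\sum e_k\le\delta$ and $1-\delta\le\|x^k\|\le1+2\delta$. By (2), the largest step tends to zero with $\delta$, uniformly over such sequences.

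For each unit vector $z$, let $r:=\min(r_0/6,\,1/(4C_z))$. Choose $\delta_z\in(0,\,r/(15C_z)]$ so small that all steps are at most $r$ when $\delta\le\delta_z$. Finitely many open balls with centers $z$ and radii $\delta_z$ cover the unit sphere. Let $\delta$ be the least of their radii, and choose one of them containing $x^0$.

Let $b$ be the first index with $\|x^b-z\|>r$, or $b=N$ if there is none. Then $\|x^k-z\|\le2r$ for $k\le b$, so $\tilde e_k\le e_k$ for $k<b$. Also,
$$z^\top x^b=\tfrac12\big(1+\|x^b\|^2-\|x^b-z\|^2\big)\ge1-\delta_z-2r^2.$$
By (3), the length up to index $b$ is at most $C_z(6\delta_z+2r^2)\le0.9r$. Hence $\|x^b-z\|<r$, so $b=N$. This proves (4).

*Step 3: summation.* Divide the sequence into blocks, ending a block that starts at $i$ at the first $j$ with $D(i,j)>\delta\|x^i\|$. The last step of the block is at most $\|x^{j-1}\|+\|x^j\|\le2\|x^i\|+4D(i,j)$. By (4), the block therefore has length at most $(3/\delta+4)D(i,j)$. A final incomplete block has length at most $\|x^i\|\le\|x^0\|+2\sum e_k$. Since $D(0,N)\le\|x^0\|+3\sum e_k$, the lemma follows. $\square$

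**Proof** (of Theorem 2.2) Translate so that $x^*=0$. The pairs $(x,x')$ for which $x'$ solves MCP$(f^{\lambda,x},\mathbb B)$ form a finite union of polyhedra, one for each choice of active bounds. For such a pair,
$$\lambda(x-x')^\top x'\ge f(x')^\top x'\ge0,$$
which is (2). Replace each polyhedron by the closed cone it generates, and add the diagonal. This preserves (2), so Lemma 2.3 applies with $e_k=0$. The limit is a solution by continuity. $\square$

## 3 Rates of Convergence

### 3.1 Two Variables

**Theorem 3.1** *If Assumption 2.1 holds, $\lambda I+M$ is positive definite, and $n\le2$, then every proximal sequence converges R-linearly.*

**Proof** Write $x^{k+1}=T(x^k)$, and let $z=T(z)$ be the limit. We may assume that no iterate equals $z$. If the iterates are eventually interior to $\mathbb B$, then eventually $x^{k+1}-z=\lambda(\lambda I+M)^{-1}(x^k-z)$. An orbit of a linear map that tends to zero does so geometrically.

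Otherwise infinitely many iterates lie on the boundary of $\mathbb B$. Near $z$ this boundary lies in at most two rays from $z$. So there are arbitrarily large $k<k'$ with $x^{k'}-z=t(x^k-z)$ for some $t\in(0,1)$.

The graph of $T$ is a finite union of polyhedra, and every piece that comes sufficiently close to $(z,z)$ contains that point. By convexity of the pieces, $T(z+t(x^i-z))=z+t(x^{i+1}-z)$ for all large $i$. Induction gives $x^{k'+i}-z=t(x^{k+i}-z)$ for all $i\ge0$, and the result follows. $\square$

### 3.2 Three Variables

Let $\mathbb B:=\mathbb R^3_+$, $q:=0$, $\lambda:=4$, and
$$M:=\begin{bmatrix}0&7&-1\\0&0&11\\8&-4&0\end{bmatrix}. \tag{5}$$
Since $x^\top Mx=7(x_1x_2+x_1x_3+x_2x_3)$, Assumption 2.1 holds with $x^*=0$. The subproblems are strongly monotone because
$$x^\top(4I+M)x=\tfrac12\|x\|^2+\tfrac72(\mathbf 1^\top x)^2.$$

**Theorem 3.2** *Let $\{\epsilon_k\}$ be a positive sequence tending to zero, and let $\psi:\mathbb R_+\to\mathbb R_+$ satisfy $\psi(t)/t\to\infty$ as $t\downarrow0$. Problem (5) has a proximal sequence converging to $0$ for which*
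$$\limsup_{k\to\infty}\frac{\|x^k\|}{\epsilon_k}=\infty\qquad\text{and}\qquad\sum_k\psi\big(\|x^{k+1}-x^k\|\big)=\infty .$$

**Proof** Put $A:=I+M/4$. A point $x'\ge0$ follows $x$ exactly when $Ax'\ge x$, with equality in each component where $x'$ is positive. This relation is positively homogeneous. For $0<e\le1/31$, define
$$\begin{aligned}
P^0(e)&:=(147+159e,\ 275+46e,\ 0),&P^1(e)&:=(10+38e,\ 88+68e,\ 68-8e),\\
P^2(e)&:=(18,\ 24e,\ 32+16e),&Q^i(e)&:=(18-42ie,\ 24e,\ 0).
\end{aligned}$$
Direct multiplication gives $AP^1=P^0$, $AP^2=P^1$, and
$$AQ^i=\big(18-42(i-1)e,\ \ 24e,\ \ 2Q^i_1-Q^i_2\big).$$
For $i=1$ the last component is $36-108e\ge32+16e$. Hence $P^0,P^1,P^2,Q^1,\dots,Q^N$ are consecutive iterates whenever $2Q^N_1\ge Q_2^N$.

Let $\varphi(e):=(147+159e)/(275+46e)$, which lies in $(1/2,1)$ on $[0,1/31]$. The point $Q^N(e)$ is a multiple of $P^0(\tilde e)$ precisely when
$$e=\frac3{7N+4\varphi(\tilde e)}. \tag{6}$$
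In that case $2Q_1^N\ge Q_2^N$, and the multiplier is $24e/(275+46\tilde e)$.

For $N\ge14$, the right side of (6) maps $[0,1/31]$ continuously into itself. By compactness, for any integers $N_j\ge14$ there are numbers $e_j$ such that (6) holds with $(e,\tilde e,N)=(e_j,e_{j+1},N_j)$ for all $j\ge0$. The sequence starting at $P^0(e_0)$ then runs through the points above with $e=e_j$ and $N=N_j$, multiplied by scales $s_j$, where
$$s_0=1,\qquad \frac{s_j}{30N_j}\le s_{j+1}\le\frac{s_j}{100}.$$
It therefore converges to $0$. Moreover $s_j\ge\hat s_j:=\prod_{i<j}(30N_i)^{-1}$, and $\hat s_j$ does not depend on $N_j$.

Choose the $N_j$ successively, so large that

- $\epsilon_k\le\hat s_j/(j+1)$ for all $k\ge\lfloor N_j/2\rfloor$, and
- $\psi(t)\ge t/\hat s_j$ for $0<t\le18/N_j$.

The iterate $s_jQ^{\lfloor N_j/2\rfloor}(e_j)$ has index at least $\lfloor N_j/2\rfloor$ and first component at least $9s_j$. This proves the first assertion. The $N_j-1$ steps between the points $s_jQ^i(e_j)$ each have length $42e_js_j\le18/N_j$, and their total length is at least $16s_j$. They contribute at least $16$ to the sum, which proves the second. $\square$

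Here the limit is $x^*$ itself. Thus even pseudo-monotonicity at the limit, the hypothesis of [5, Theorem 2.3(3)], gives no rate.

## 4 A Universal Problem

We now determine which numbers occur as limits.

**Theorem 4.1** *Consider rational problems satisfying Assumption 2.1, with $\lambda>0$ rational and $\lambda I+M$ positive definite.*

1. *From any rational starting point, every component of the limit of the proximal sequence is weakly computable.*

*There is one such problem, with $\lambda=1$ and $[l_1,u_1]=[0,1]$, for which the following also hold:*

2. *Every weakly computable number in $[0,1]$ is the first component of the limit from some rational starting point.*
3. *From any Turing machine one can compute a rational starting point for which the first component of the limit is $1$ if the machine halts, and $0$ otherwise.*

Rescaling $x$ in item 2 gives every weakly computable real. Item 3 implies that no algorithm computes the limit from the starting point to within $1/3$.

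The construction has to reconcile unlimited computation with finite length. We do this with a machine that shrinks the iterates while it computes, and enlarges them only when it has something to report.

### 4.1 A Machine That Controls Its Depth

A *counter machine* has finitely many states and finitely many nonnegative integer counters. Each step is determined by the current state and by which counters are zero. It changes the state and adds an element of $\{-1,0,1,2\}$ to each counter. We also give step $s$ labels $\pi_s\in\{0,1\}$ and $\sigma_s\in\{-1,0,1\}$, determined by the same information. The *depth* is defined by
$$h_0:=0,\qquad h_{s+1}:=h_s+1-2\pi_s.$$
A *script* is a finite or infinite list of pairs $(\nu_j,g_j)$, with $\nu_j=\pm1$ and $g_j$ a nonnegative integer, printed by a program. The program may run forever without printing again.

**Lemma 4.2** *There is a counter machine with the following property. From the program of any script one can compute an initial configuration whose run is infinite, has $h_s\ge0$, and satisfies:*

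1. *The steps with $\sigma_s\ne0$ correspond, in order, to the pairs of the script. At the $j$th such step, $\sigma_s=\nu_j$, $h_s=g_j$ and $\pi_s=0$.*
2. *For every $\rho\in(0,1)$, $\ \sum_s\rho^{h_s}\le\big(1+2\sum_j\rho^{g_j}\big)/(1-\rho)$.*

**Proof** Counter machines are universal [14]. Hence one fixed machine can simulate a program supplied in a counter, idling if it halts, and pausing at each printed pair with $\nu_j$ in its state and $g_j$ in a spare counter. Add two counters, initially zero, whose sum will equal the depth. During the simulation each step adds $(0,1)$ to them.

At a pause, empty the first new counter by steps adding $(-1,2)$. Then move $g_j$ into it by steps adding $(1,0)$. The steps that detect the ends of these loops add $(0,1)$. All steps so far have $\pi_s=\sigma_s=0$.

Next, empty the second new counter by steps adding $(0,-1)$, with $\pi_s=1$ and $\sigma_s=0$. The step that finds it empty occurs at depth $g_j$. This step has $\sigma_s=\nu_j$ and $\pi_s=0$, adds $(0,1)$, and resumes the simulation. Item 1 follows.

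The depths form increasing runs that start at $0$ or at some $g_j$, and decreasing runs that end at some $g_j$. Summing geometric series gives item 2. $\square$

We fix this machine and consider only the runs in Lemma 4.2. Encode its configuration at step $s$ by a vector $\xi^s\in[0,1]^m$. This consists of the indicator vector of the state, together with an entry $\xi_i=2^{-c_i}$ for each counter value $c_i$. A step can then be computed by a circuit of gates
$$G_i=\big(L_i(\xi,G_1,\dots,G_{i-1},1)\big)_+, \tag{7}$$
where each $L_i$ is linear with rational coefficients.

To see this, note that $\zeta_i:=(2\xi_i-1)_+$ indicates whether $c_i=0$. Let $\tau$ range over the combinations of a state and a pattern of zero counters. The indicator $\chi_\tau$ of $\tau$ is a conjunction of a state indicator and of bits $\zeta_i$ or $1-\zeta_i$. It is one gate, since the conjunction of $p$ bits is the positive part of their sum minus $p-1$. The next state indicators, $\pi_s$, and the positive and negative parts of $\sigma_s$ are sums of the $\chi_\tau$. Finally, if case $\tau$ adds $\Delta_{\tau i}$ to counter $i$, the new entry is
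$$\sum_\tau\big(2^{-\Delta_{\tau i}}\xi_i-2(1-\chi_\tau)\big)_+ .$$
We include all these outputs among the gates. We write $G(\xi^s)$ for the vector of gate values, and $G_{\rm out}$ for its subvector equal to $\xi^{s+1}$.

### 4.2 Simulation by Strongly Monotone Subproblems

Let $\mathcal D$ be the class of matrices $A$ such that $SAS^{-1}$ is positive definite for some positive diagonal $S$. Equivalently, $S^2A$ is positive definite. These are the diagonally stable matrices [4], and we use three elementary facts about them:

- $\mathcal D$ is open.
- $\mathcal D$ is closed under left multiplication by positive diagonal matrices.
- A block triangular matrix lies in $\mathcal D$ if its diagonal blocks do. (Scale the blocks to make the off-diagonal part small.)

For $A\in\mathcal D$, let $T_A(y)$ be the unique $y'$ with
$$y'\ge0,\qquad Ay'-y\ge0,\qquad y'^\top(Ay'-y)=0.$$
The map $T_A$ is positively homogeneous, and $T_{SAS^{-1}}(Sy)=ST_A(y)$. We will specify rows of $A$ by equations
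$$y_i'=\big(d_iy_i+(Wy')_i\big)_+,\qquad d_i>0.$$
Such an equation is the $i$th complementarity condition when row $i$ of $A$ is row $i$ of $I-W$ divided by $d_i$.

**Lemma 4.3** *There are a rational matrix $A_0\in\mathcal D$, rational linear functionals $\iota,\pi,\sigma$, and an integer $b$ with the following property. Each run has an orbit $\hat y^t=T_{A_0}(\hat y^{t-1})$, with $\hat y^0$ rational and computable from $\xi^0$, such that $0\le\hat y^t\le b\mathbf 1$, $\iota(\hat y^t)=1$, and*
$$\big(\pi(\hat y^t),\sigma(\hat y^t)\big)=\begin{cases}(\pi_s,\sigma_s)&\text{if }t=6s+1,\\(0,0)&\text{otherwise.}\end{cases}$$

**Proof** The variables are a clock $c\in\mathbb R^3$, three pulses $p_1,p_2,p_4$, and vectors $X,G,Y$. The clock rows of $A_0$ have no entries outside the diagonal block
$$A_c:=\frac13\begin{bmatrix}2&2&-1\\-1&2&2\\2&-1&2\end{bmatrix}.$$
This is a rotation through $\pi/3$ about $\mathbf 1$, so it is positive definite. Let $\omega^t:=A_c^{-t}(1,0,-1)^\top$. Then $c^t:=2\cdot\mathbf 1+\omega^t$ is a positive orbit of period six, on which $\iota:=\mathbf 1^\top c/6$ equals $1$.

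With constants $d\ge1$ and $K$ to be chosen, the remaining rows are
$$\begin{aligned}
p_j'&=\big(p_j+2(\omega^j)^\top c'-3\iota'\big)_+,\qquad j=1,2,4,\\
X'&=\big(dX+d^{-4}(Y'-G'_{\rm out})-Kp_2'\mathbf 1\big)_+,\\
G_i'&=\big(G_i+L_i(X',G_1',\dots,G_{i-1}',\iota')-K(\iota'-p_1')\big)_+,\\
Y'&=\big(Y+G'_{\rm out}-p_4'\mathbf 1\big)_+.
\end{aligned}$$

We first choose $d$. The matrix is block lower triangular with respect to $c$, $p$ and $(X,G,Y)$. Up to a positive diagonal left factor, its last diagonal block is a fixed unit lower triangular matrix plus $O(d^{-4})$, and it does not involve $K$. Fix an integer $d$ large enough that this block is in $\mathcal D$. Then $A_0\in\mathcal D$ for every $K$.

By uniqueness, it now suffices to exhibit a sequence that satisfies the equations. The quantity $2(\omega^j)^\top c^t-3=4\cos((t-j)\pi/3)-3$ equals $1$ if $t\equiv j\pmod 6$, and is at most $-1$ otherwise. So we take $p_j^t$ to be the indicator of $t\equiv j\pmod6$. The other variables are given in Table 1.

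Table 1: One machine step

| $t$ | $6s$ | $6s+1$ | $6s+2$ | $6s+3$ | $6s+4$ | $6s+5$ |
|---|---|---|---|---|---|---|
| $X$ | $d^{-1}\xi^s$ | $\xi^s$ | $0$ | $d^{-4}\xi^{s+1}$ | $d^{-3}\xi^{s+1}$ | $d^{-2}\xi^{s+1}$ |
| $G$ | $0$ | $G(\xi^s)$ | $0$ | $0$ | $0$ | $0$ |
| $Y$ | $0$ | $\xi^{s+1}$ | $\xi^{s+1}$ | $\xi^{s+1}$ | $0$ | $0$ |

All entries are bounded independently of the run and of $K$. Choose an integer $K\ge d+1$ so large that the right side of each $G$ equation vanishes on this sequence whenever $p_1'=0$.

At $t=6s+1$ the $G$ equations reduce to (7), and $Y'-G'_{\rm out}=0$, so the new configuration does not disturb $X$. At $t=6s+2$ the pulse $p_2$ erases $X$. At $t=6s+3$ the vector $X$ is reloaded from $Y$. At $t=6s+4$ the pulse $p_4$ erases $Y$. From then until $t=6s+7$, each iteration multiplies $X$ by $d$. Thus the table satisfies the equations. The functionals $\pi$ and $\sigma$ are read from the corresponding gates. $\square$

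The next lemma converts depth into amplitude.

**Lemma 4.4** *There are a rational positive definite matrix $A$, a rational linear functional $\bar\sigma$, a rational $\rho\in(0,1)$, and an integer $\bar b$ with the following property. Each run has an orbit $y^t=T_A(y^{t-1})$, with $y^0$ rational and computable from $\xi^0$, such that*
$$0\le y^t\le\mathbf 1,\qquad\sum_t\mathbf 1^\top y^t\le\bar b\sum_s\rho^{h_s},\qquad \bar\sigma(y^t)=\begin{cases}\sigma_s\rho^{h_s}&\text{if }t=6s+1,\\0&\text{otherwise.}\end{cases}$$

**Proof** Adjoin a vector $v$ of the same dimension as $\hat y$. For $\kappa<1$, consider the matrix
$$A_1:=\begin{bmatrix}\kappa^{-1}A_0&-\kappa^{-1}(1-\kappa^{12})A_0\\-I+3b\,\mathbf 1(\iota-\pi)&I\end{bmatrix},$$
where the functionals are written as row vectors. At $\kappa=1$ this matrix is block triangular and lies in $\mathcal D$. Fix a rational $\kappa<1$ with $\kappa^{12}\ge1/2$ and $A_1\in\mathcal D$, and put $\rho:=\kappa^6$.

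Write $\hat\pi_t:=\pi(\hat y^t)$, and define
$$a_0:=1,\qquad a_t:=\kappa^{1-12\hat\pi_t}a_{t-1},\qquad v^t:=a_t\hat\pi_t\hat y^t .$$
We claim that $(a_t\hat y^t,v^t)$ is an orbit of $T_{A_1}$. For either value of $\hat\pi_t$, the residual in the first block is
$$\kappa^{-1+12\hat\pi_t}a_tA_0\hat y^t-a_{t-1}\hat y^{t-1}=a_{t-1}(A_0\hat y^t-\hat y^{t-1}).$$
This is nonnegative and complementary to $\hat y^t$. The second block requires
$$v^t=\big(v^{t-1}+a_t\hat y^t-3b\,a_t(1-\hat\pi_t)\mathbf 1\big)_+ .$$
If $\hat\pi_t=1$, this holds because $\hat\pi_{t-1}=0$. If $\hat\pi_t=0$, it holds because $a_{t-1}\le2a_t$. The claim is proved.

By construction $a_{6s}=\rho^{h_s}$, and $a_t\le2\rho^{h_s}\le2$ for $6s\le t<6s+6$. When $\sigma_s\ne0$ we have $\pi_s=0$, so $a_{6s+1}=\kappa\rho^{h_s}$.

Choose a rational positive diagonal $S$ for which $A:=SA_1S^{-1}$ is positive definite, scaled so that its entries are at most $1/(2b)$. Let $y^t:=S(a_t\hat y^t,v^t)$, and let $\bar\sigma(y)$ be $\kappa^{-1}\sigma$ applied to the first block of $S^{-1}y$. These have the stated properties. $\square$

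### 4.3 Enforcing Pseudo-Monotonicity

The matrix $A-I$ need not satisfy (1). We correct this with a large positive term, which two extra variables cancel along the orbits of interest.

**Proof** (of Theorem 4.1) Under the hypotheses of item 1, each iterate is rational and can be computed by trying the finitely many choices of active bounds. Theorem 2.2 therefore proves item 1.

For items 2 and 3, take $x=(z,y,r_1,r_2)$ in the box
$$0\le z\le1,\qquad0\le y\le\mathbf 1,\qquad r_1,r_2\ge0,$$
and define
$$f(x):=\begin{bmatrix}-\gamma\,\bar\sigma(y)\\(A-I)y+\mu(\beta-r_1+r_2)\mathbf 1\\\mu\,\mathbf 1^\top y\\\mu\,\mathbf 1^\top y\end{bmatrix}.$$
At $\gamma=\mu=0$, the matrix $I+M$ is block diagonal and positive definite. Fix an integer $J$ so large that it remains positive definite for $\gamma=\mu=1/J$.

On the box there is a constant $L$ with $|y^\top(A-I)y|+\gamma|z\bar\sigma(y)|\le L\,\mathbf 1^\top y$. Fix an integer $\beta\ge L/\mu$. Then $f(0)\ge0$, and
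$$x^\top f(x)=y^\top(A-I)y-\gamma z\bar\sigma(y)+\mu(\beta+2r_2)\mathbf 1^\top y\ge0\qquad\forall x\in\mathbb B.$$
Thus Assumption 2.1 holds with $x^*=0$.

Now take a script with $\sum\rho^{g_j}<\infty$, and a rational $z^0$ for which all the partial sums
$$z^0+\gamma\sum_{j\le i}\nu_j\rho^{g_j},\qquad i\ge0, \tag{8}$$
lie in $[0,1]$. Let $\{y^t\}$ be the orbit given by Lemmas 4.2 and 4.4. Choose a rational
$$r_2^0\ge\frac{\mu\bar b}{1-\rho}\Big(1+2\sum_j\rho^{g_j}\Big), \tag{9}$$
set $r_1^0:=r_2^0+\beta$, and define
$$z^t:=z^{t-1}+\gamma\bar\sigma(y^t),\qquad r_i^t:=r_i^{t-1}-\mu\mathbf 1^\top y^t,\quad i=1,2.$$
By (8) and (9), the points $x^t:=(z^t,y^t,r^t_1,r_2^t)$ lie in $\mathbb B$. Since $r_1^t-r_2^t=\beta$,
$$f^{1,x^{t-1}}(x^t)=\big(0,\ Ay^t-y^{t-1},\ 0,\ 0\big).$$
Hence $\{x^t\}$ is the proximal sequence from the rational point $x^0$. Its first component tends to $z^0+\gamma\sum_j\nu_j\rho^{g_j}$.

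To prove item 2, let $\alpha\in[0,1]$ be the limit of a computable rational sequence $\{\alpha_i\}$ of finite variation. Projecting the $\alpha_i$ onto $[0,1]$ preserves these properties. Consider the program that starts with $z=z^0:=\alpha_0$ and, at stage $i=1,2,\dots$, repeats the following while $|\alpha_i-z|>2^{-i}$:

- Find the least integer $g\ge0$ with $\gamma\rho^g\le|\alpha_i-z|$.
- Print $(\nu,g)$, where $\nu$ is the sign of $\alpha_i-z$, and add $\nu\gamma\rho^g$ to $z$.

Each repetition reduces the gap by at least $\min(\gamma,\rho|\alpha_i-z|)$, so each stage ends. The value $z$ never passes $\alpha_i$, so it stays in $[0,1]$. During stage $i$ it travels at most $|\alpha_i-\alpha_{i-1}|+2^{1-i}$. Thus $\sum\rho^{g_j}<\infty$ and $z\to\alpha$, which proves item 2.

To prove item 3, take $z^0:=0$ and a program that simulates the given Turing machine, printing $J$ copies of $(1,0)$ if it halts. Since $\sum\rho^{g_j}\le J$, one fixed value of $r_2^0$ satisfies (9) for all machines, and so the starting point is computable. The first component of the limit is $\gamma J=1$ if the machine halts, and $0$ otherwise. $\square$

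**Corollary 4.5** *For the problem in Theorem 4.1, there is a rational starting point whose proximal limit $\bar x$ has a noncomputable, and hence transcendental, first component. No computable function $k(p)$ satisfies $\|x^{k(p)}-\bar x\|\le2^{-p}$ for all positive integers $p$.*

**Proof** The sum of $4^{-i}$ over the indices $i\ge1$ of halting machines is weakly computable but not computable [18]. Apply item 2. A computable $k(p)$ would make $\bar x$ computable. $\square$

## 5 Conclusions

For affine problems, pseudo-monotonicity at one solution forces the proximal sequence to have finite length. It gives no rate of convergence once there are three variables. For rational data and strongly monotone subproblems, the components of the limit can be any numbers that finite length permits.

These results concern the exact sequence of [5, Section 2] with fixed $\lambda$. QPCOMP leaves that sequence as soon as its merit function has dropped sufficiently, and its guarantee concerns the residual, so nothing here conflicts with it. The results do show that a small residual need not mean that the sequence is near its eventual limit.

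We have not tried to minimize the dimension of the universal problem. Theorem 3.1 shows that a noncomputable limit requires at least three variables, and we do not know whether three suffice. We also do not know whether one problem can be universal for all sufficiently large rational $\lambda$.
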